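# Finite $L_2$-Gain of SOS-Designed Output Feedback Controllers for One-Dimensional Parabolic PDEs: A Short Proof using a Two-Weight Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of a theorem of Gahlawat and Peet on scalar one-dimensional parabolic PDEs with polynomial coefficients, Dirichlet actuation and Neumann measurement. The theorem states that if two Sum-of-Squares (SOS) conditions are feasible, then the associated observer-based controller gives a finite $L_2$-gain from disturbance to state for solutions starting from rest. We take the conditions and gains in the form used in the original proof, which corrects misprints in the statement. The controller and observer inequalities were originally obtained by two separate term-by-term expansions. Here both follow from one identity with two weights and one differentiation formula for kernels, and the loop is closed by adding two scalar inequalities. Under the same hypotheses we also obtain an explicit gain bound and exponential decay of undisturbed solutions.

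## I. INTRODUCTION

Heat flow and reaction-diffusion processes are described by parabolic Partial Differential Equations (PDEs), and often they can be sensed and actuated only at the boundary. For a scalar equation on an interval with polynomial coefficients, Gahlawat and Peet [3] showed how to search for such a boundary controller by semidefinite programming. Their main result [3, Theorem 2] assumes that two positive operators $\mathcal P$ and $\mathcal S$ satisfy certain SOS conditions, and builds a controller and an observer from them. It concludes that closed-loop solutions starting from rest obey an $L_2$-gain bound. The goal of this article is a simpler proof of that theorem.

Most of the original proof is spent on bounding $\langle\mathcal{AP}z,z\rangle$ and $\langle\mathcal Az,\mathcal Sz\rangle$, where $\mathcal A$ is the differential operator of the PDE. Each form is split into five integrals, and the ten integrals are transformed one at a time. The resulting estimates are then coupled by two Schur complement arguments for operator matrices.

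Our approach is to keep $\mathcal A$ in one piece. Each of $\mathcal P$ and $\mathcal S$ is a multiplier, $M$ or $N$, plus an integral operator. If $a$ is the leading coefficient of $\mathcal A$ and $\mathcal A^*$ is its formal adjoint, then for any smooth weights $m$ and $n$,

$$
2nz\,\mathcal A(mz)=(n\mathcal Am+m\mathcal A^*n)z^2-2amn\,(z')^2+\text{an exact derivative}.
$$

This shortens the argument in three ways: a) the two multiplier calculations become the cases $(m,n)=(M,1)$ and $(1,N)$ of one identity; b) the two kernel calculations become one formula, applied to $\mathcal A$ and to $\mathcal A^*$; and c) once both Lyapunov estimates are written in terms of the output error, they couple by addition. We use no lemma of [3]. Beyond elementary calculus and Hilbert space facts, we need only Wirtinger's inequality.

The conditions, the gains, the two Lyapunov functions, their weighted sum and the use of Wirtinger's inequality are all taken from [3]. The factorization of positive operators is from [10] and [4]. The identity above is of classical type, in the tradition of the Lagrange and Picone identities [7]. Using one weight for an operator and another for its adjoint is familiar from the relative entropy method of [9], and adding dissipation inequalities goes back to [12]. Our contribution is to use these devices to remove most of the computation from the proof.

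The closest other works are [2] and [4], which apply the method of [3] to different boundary conditions. Related Lyapunov functions are treated through Green's theorem in [5], for stability analysis. Backstepping [8] and partial integral equations [11] lead to different conditions and different controllers. An abstract separation principle for boundary control systems is given in [1]. Its cascade result assumes stability and well-posedness properties of the two subsystems, which would still have to be derived from the SOS conditions.

Sections II and III fix the notation and the problem. Section IV treats positivity, and Section V states the two inequalities, which are proved in the appendix. Section VI proves the main theorem, and Section VII compares its statement with the one printed in [3].

## II. NOTATION

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L_2(0,1)$, and also use $\|\cdot\|$ for the operator norm. For signals, $\|f\|_{L_2}^2=\int_0^\infty\|f(\cdot,t)\|^2dt$. The Sobolev spaces on $(0,1)$ are $H^1$ and $H^2$. Primes denote $x$-derivatives, dots denote $t$-derivatives, and $[h]_0^1=h(1)-h(0)$. A subscript $x$ or $\xi$ on a function is a partial derivative. On an operator, it names the variable in which the operator acts.

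Wirtinger's inequality [6, Ch. VII] states that

$$
\|z'\|^2\ge\frac{\pi^2}{4}\|z-z(0)\|^2,\qquad z\in H^1. \tag{1}
$$

If $\mathcal R\ge0$ is bounded and self-adjoint and $\delta>0$, then expanding $\langle g-\delta h,\mathcal R(g-\delta h)\rangle\ge0$ gives

$$
2\langle g,\mathcal Rh\rangle\le\delta\langle h,\mathcal Rh\rangle+\delta^{-1}\langle g,\mathcal Rg\rangle. \tag{2}
$$

## III. PROBLEM STATEMENT

Let $a,b,c$ be polynomials with $a\ge\alpha>0$ on $[0,1]$, and let $\mathcal Ag=ag''+bg'+cg$. The plant is

$$
w_t=\mathcal Aw+f,\qquad w_x(0,t)=0,\qquad w(1,t)=u(t), \tag{3}
$$

where $\|f\|_{L_2}<\infty$ and the measurement is $y(t)=w_x(1,t)$. The observer is driven by the output error $r(t)=\hat w_x(1,t)-y(t)$:

$$
\hat w_t=\mathcal A\hat w+O_1r,\qquad \hat w_x(0,t)=0,\qquad \hat w(1,t)=u(t)+O_2r(t). \tag{4}
$$

Here $O_1\in L_2(0,1)$ and $O_2\in\mathbb R$. The control is $u(t)=\mathcal F\hat w(\cdot,t)$ for a linear functional $\mathcal F$ on $H^2$. The error $e=\hat w-w$ then satisfies

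$$
e_t=\mathcal Ae+O_1r-f,\qquad e_x(0,t)=0,\qquad e_x(1,t)=r(t),\qquad e(1,t)=O_2r(t). \tag{5}
$$

By a *solution* we mean a pair of continuous maps $w,\hat w:[0,\infty)\to L_2(0,1)$ which are locally absolutely continuous on $(0,\infty)$ and which, for almost every $t$, lie in $H^2$ and satisfy (3)–(4). This includes the classical solutions considered in [3], with initial values attained in $L_2(0,1)$. As in [3], the theorem is an estimate for every solution and does not assert existence. Differential inequalities below hold for almost every $t$, and we suppress the argument $t$.

## IV. POSITIVE OPERATORS ON $L_2(0,1)$

By a *kernel* we mean a symmetric function $K$ on $[0,1]^2$ which equals a polynomial $K_1(x,\xi)$ for $\xi\le x$. It therefore equals $K_2(x,\xi):=K_1(\xi,x)$ for $\xi\ge x$. Derivatives of a kernel are taken on each triangle separately. A polynomial $M$ and a kernel $K$ define the bounded self-adjoint operator

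$$
(\mathcal X_{M,K}z)(x)=M(x)z(x)+\int_0^1K(x,\xi)z(\xi)\,d\xi .
$$

Let $Y_1(x)$ and $Y_2(x,\xi)$ be the vectors of all monomials of degree at most $d_1$ and $d_2$, respectively. For $\epsilon\ge0$, we write $\{M,K\}\in\Xi_\epsilon$ if, for some $d_1,d_2$, there is a symmetric block matrix $U=(U_{ij})_{i,j=1}^3\ge\operatorname{diag}(\epsilon I,0,0)$ such that

$$
\begin{aligned}
M(x)&=Y_1(x)^TU_{11}Y_1(x),\\
K_1(x,\xi)&=Y_1(x)^TU_{12}Y_2(x,\xi)+Y_2(\xi,x)^TU_{31}Y_1(\xi)\\
&\quad+\int_0^\xi G_{33}\,ds+\int_\xi^xG_{32}\,ds+\int_x^1G_{22}\,ds,
\end{aligned}
$$

where $G_{ij}=Y_2(s,x)^TU_{ij}Y_2(s,\xi)$. This is the parameterization used in [3].

**Theorem 1** ([10], [4]). *If $\{M,K\}\in\Xi_\epsilon$, then $M\ge\epsilon$ and $\mathcal X_{M,K}\ge\epsilon I$.*

*Proof.* The vector $Y_1$ contains the monomial $1$, so $M\ge\epsilon|Y_1|^2\ge\epsilon$. For $z\in L_2(0,1)$, put

$$
\Psi(s)=\operatorname{col}\Big(Y_1(s)z(s),\ \int_0^sY_2(s,x)z(x)\,dx,\ \int_s^1Y_2(s,x)z(x)\,dx\Big).
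$$

Expand $\int_0^1\Psi^TU\Psi\,ds$ by Fubini's theorem. The block $U_{11}$ gives $\int Mz^2$. For $\xi<x$, the coefficient of $2z(x)z(\xi)$ is $K_1(x,\xi)$, whose five terms come from $s=x$, $s=\xi$, $s<\xi$, $\xi<s<x$ and $s>x$, respectively. Hence

$$
\langle\mathcal X_{M,K}z,z\rangle=\int_0^1\Psi^TU\Psi\,ds\ge\epsilon\int_0^1|Y_1|^2z^2\,ds\ge\epsilon\|z\|^2.\qquad\blacksquare
$$

From now on we fix $\epsilon>0$ and $\{M,K\},\{N,P\}\in\Xi_\epsilon$, and set $\mathcal P=\mathcal X_{M,K}$ and $\mathcal S=\mathcal X_{N,P}$. By Theorem 1, both operators have bounded positive inverses.

## V. PRELIMINARY INEQUALITIES

Put

$$
\mathcal A^*h=(ah)''-(bh)'+ch,\qquad \mathcal Bh=bh-(ah)',\qquad \kappa=\frac{\pi^2}{2}\alpha\epsilon .
$$

For a kernel $K$, let $J_K(x)=(K_{1,x}-K_{2,x})(x,x)$. The next two definitions are those of [3], with $\mathcal A$, $\mathcal A^*$ and $\mathcal B$ left unexpanded. Note that $\mathcal A1=c$ and $\mathcal A^*1=a''-b'+c$.

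**Definition 1.** Let $\mathcal T=\mathcal X_{T_0,T}$, where

$$
\begin{aligned}
T_0&=\mathcal AM+M\mathcal A^*1+2aJ_K-\kappa, & T&=(\mathcal A_x+\mathcal A_\xi)K,\\
T_3&=\big(aM'+(a'-b)M\big)(0)-\kappa, & T_4(\xi)&=2a(0)K_{2,x}(0,\xi)+2\kappa,\\
T_5&=\big(aM'+(b-a')M\big)(1), & T_6&=2a(1)M(1).
\end{aligned}
$$

**Definition 2.** Let $\mathcal Q=\mathcal X_{Q_0,Q}$, where

$$
\begin{aligned}
Q_0&=N\mathcal A1+\mathcal A^*N+2aJ_P-\kappa, & Q&=(\mathcal A^*_x+\mathcal A^*_\xi)P,\\
Q_3&=-(\mathcal BN)(0)-\kappa, & Q_4(\xi)&=-2(\mathcal B_xP_2)(0,\xi)+2\kappa,\\
Q_5&=(\mathcal BN)(1), & Q_6(\xi)&=2(\mathcal B_xP_1)(1,\xi),\\
Q_7&=2a(1)N(1), & Q_8(\xi)&=2a(1)P_1(1,\xi).
\end{aligned}
$$

The following lemma is proved in the appendix.

**Lemma 1.** *The operator $\mathcal P^{-1}$ maps $H^2$ into $H^2$, and the following hold for $z\in H^2$.*

*(a) If $T_3\le0$, $T_4=0$ and $(\mathcal Pz)'(0)=0$, then*

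$$
2\langle\mathcal{AP}z,z\rangle\le\langle\mathcal Tz,z\rangle+T_5z(1)^2+T_6z(1)z'(1).
$$

*(b) If $Q_3\le0$, $Q_4=0$ and $z'(0)=0$, then*

$$
2\langle\mathcal Az,\mathcal Sz\rangle\le\langle\mathcal Qz,z\rangle+Q_5z(1)^2+Q_7z(1)z'(1)+z(1)\langle Q_6,z\rangle+z'(1)\langle Q_8,z\rangle .
$$

## VI. OUTPUT FEEDBACK CONTROLLER SYNTHESIS

Fix $\delta>0$ and define

$$
V_o=\langle\hat w,\mathcal P^{-1}\hat w\rangle,\qquad V_e=\langle e,\mathcal Se\rangle .
$$

We show that $V_o$ is fed by at most a multiple of $r^2$, while $V_e$ loses a multiple of $r^2$. These terms cancel in a weighted sum.

### A. Control Design

**Lemma 2.** *Suppose that*

$$
\{-T_0-2\delta M,\,-T-2\delta K\}\in\Xi_0,\qquad T_3\le0,\qquad T_4=0. \tag{6}
$$

*Choose $Z_1\ne0$ with $\mu:=-T_5-T_6M(1)/Z_1>0$, and define*

$$
\mathcal Fg=Z_1z'(1)+\int_0^1K_1(1,\xi)z(\xi)\,d\xi,\qquad z=\mathcal P^{-1}g .
$$

*Then along (4) with $u=\mathcal F\hat w$,*

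$$
\dot V_o\le-\delta V_o+Cr^2,\qquad C:=\frac{T_6^2O_2^2}{4\mu Z_1^2}+\frac{\langle O_1,\mathcal P^{-1}O_1\rangle}{\delta}.
$$

*Proof.* Let $z=\mathcal P^{-1}\hat w$. In the boundary condition $(\mathcal Pz)(1)=\mathcal F\hat w+O_2r$ the integrals cancel, leaving $Z_1z'(1)=M(1)z(1)-O_2r$. Theorem 1 and (6) give $\mathcal T\le-2\delta\mathcal P$. Hence, by Lemma 1(a),

$$
\begin{aligned}
\dot V_o&=2\langle\mathcal{AP}z,z\rangle+2\langle rO_1,\mathcal P^{-1}\hat w\rangle\\
&\le-2\delta V_o-\mu z(1)^2-\frac{T_6O_2}{Z_1}z(1)r+2\langle rO_1,\mathcal P^{-1}\hat w\rangle .
\end{aligned}
$$

Complete the square in $z(1)$, and apply (2) with $\mathcal R=\mathcal P^{-1}$ to the last term. $\blacksquare$

### B. Observer Design

**Lemma 3.** *Suppose that*

$$
\{-Q_0-2\delta N,\,-Q-2\delta P\}\in\Xi_0,\qquad Q_3\le0,\qquad Q_4=0. \tag{7}
$$

*Choose $O_2$ with $\zeta:=-Q_5O_2^2-Q_7O_2>0$, and let $O_1=-\frac12\mathcal S^{-1}(O_2Q_6+Q_8)$. Then along (5),*

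$$
\dot V_e\le-\delta V_e-\zeta r^2+\delta^{-1}\|\mathcal S\|\,\|f\|^2 .
$$

*Proof.* Theorem 1 and (7) give $\mathcal Q\le-2\delta\mathcal S$. Since $e'(1)=r$ and $e(1)=O_2r$, Lemma 1(b) yields

$$
\begin{aligned}
\dot V_e&=2\langle\mathcal Ae+O_1r-f,\mathcal Se\rangle\\
&\le-2\delta V_e-\zeta r^2+r\langle O_2Q_6+Q_8+2\mathcal SO_1,e\rangle-2\langle f,\mathcal Se\rangle .
\end{aligned}
$$

The third term vanishes by the choice of $O_1$. Apply (2) with $\mathcal R=\mathcal S$ and $g=-f$ to the fourth. $\blacksquare$

Since $T_6M(1)>0$ and $Q_7>0$, all negative $Z_1$ and $O_2$ sufficiently close to zero are admissible.

### C. Output Feedback Based Control

**Theorem 2** (Gahlawat and Peet [3], with explicit constants). *Let $\epsilon,\delta>0$, and let $\{M,K\},\{N,P\}\in\Xi_\epsilon$ satisfy (6) and (7). Take $\mathcal F$ and $C$ from Lemma 2, and $O_1$, $O_2$ and $\zeta$ from Lemma 3. Set*

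$$
V=V_e+\frac{\zeta}{C}V_o,\qquad \rho=\frac1\epsilon+\frac{C\|\mathcal P\|}{\zeta},\qquad \gamma=\frac{\sqrt{\rho\|\mathcal S\|}}{\delta}.
$$

*Then, for every $f\in L_2(0,\infty;L_2(0,1))$, every solution of (3)–(4) with $u=\mathcal F\hat w$ satisfies*

$$
\|w\|_{L_2}^2\le\gamma^2\|f\|_{L_2}^2+\frac{\rho}{\delta}V(0).
$$

*In particular, $\|w\|_{L_2}\le\gamma\|f\|_{L_2}$ if $w$ and $\hat w$ start from zero. If instead $f=0$, then $V(t)\le\exp(-\delta t)V(0)$, so $\|w\|$ and $\|\hat w\|$ decay exponentially.*

*Proof.* We have $C>0$, because $T_6>0$ and $\zeta>0$ forces $O_2\ne0$. Adding $\zeta/C$ times the inequality of Lemma 2 to that of Lemma 3 gives

$$
\dot V\le-\delta V+\delta^{-1}\|\mathcal S\|\,\|f\|^2 .
$$

For $f=0$ this is the stated decay. In general, integrating and using $V\ge0$ gives

$$
\delta\int_0^\infty V\,dt\le V(0)+\delta^{-1}\|\mathcal S\|\,\|f\|_{L_2}^2 .
$$

Finally, $\mathcal S\ge\epsilon I$, $\mathcal P^{-1}\ge\|\mathcal P\|^{-1}I$ and the Cauchy–Schwarz inequality give

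$$
\|w\|\le\|e\|+\|\hat w\|\le\sqrt{V_e/\epsilon}+\sqrt{\|\mathcal P\|V_o}\le\sqrt{\rho V}.
$$

The last two displays prove the estimate. $\blacksquare$

## VII. COMPARISON WITH THE PRINTED STATEMENT

The polynomial pieces of the kernels $T$ and $Q$ are the functions $T_1,T_2$ and $Q_1,Q_2$ of [3], and our $\epsilon$ is its $\epsilon_1$. In four places the printed statements in the arXiv version of [3] differ from what its proofs use. We have followed the proofs.

1. Definition 1 of [3] prints $a(0)M(0)$ in $T_3$. The appendix of [3] derives $a(0)M_x(0)$, as we do.
2. Lemma 3 of [3] asks for $T_5Z_1>-T_6M(1)$, and its proof also takes $Z_1<0$. Together these give $\mu>0$, which is all we require.
3. Theorem 2 of [3] lists $\{N,P_1,P_2\}$ twice. One occurrence stands for $\{M,K_1,K_2\}$.
4. Zero initial conditions are assumed within the proof of that theorem. The case $f=0$ shows that the gain bound needs them.

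The requirement $O_2<0$ and $Q_5+Q_7/O_2<0$ of [3] implies $\zeta>0$. We do not need its upper bounds $\epsilon_2$ and $\beta$, or common degrees in the four SOS constraints. Thus Theorem 2 covers every plant, certificate and choice of gains in [3, Theorem 2], read with items 1–4.

## VIII. CONCLUSIONS

In this paper we reproved that the SOS conditions (6)–(7), with the gains of Lemmas 2 and 3, bound the $L_2$-gain of the closed loop (3)–(4) started from rest. One weighted identity and one kernel formula replace the ten integrals of the original proof, and a sum of two scalar inequalities replaces its Schur complements. The conditions are unchanged, so we report no new numerical results. We have not addressed the conjecture in [3] that they become feasible at sufficiently high polynomial degree.

## APPENDIX

*Proof of Lemma 1.* The product rule gives Lagrange's identity

$$
h\,\mathcal Ag-g\,\mathcal A^*h=(ag'h+g\,\mathcal Bh)',\qquad g,h\in H^2. \tag{8}
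$$

**The multiplier.** Let $m,n$ be polynomials with $mn\ge\epsilon$ on $[0,1]$, and put

$$
p=amn,\qquad q=am'n+m\,\mathcal Bn .
$$

Then $p'+q=(2am'+bm)n$, so for $z\in H^2$,

$$
n\,\mathcal A(mz)=(pz')'+qz'+(n\mathcal Am)z .
$$

Multiply by $2z$ and use $q'=n\mathcal Am-m\mathcal A^*n$, which is (8). This gives the two-weight identity

$$
2nz\,\mathcal A(mz)=(n\mathcal Am+m\mathcal A^*n)z^2-2p(z')^2+(qz^2+2pzz')' .
$$

Since $p\ge\alpha\epsilon$, inequality (1) gives $2\int_0^1p(z')^2\ge\kappa\|z-z(0)\|^2$. Integrating the identity, we obtain

$$
2\langle\mathcal A(mz),nz\rangle\le\langle(n\mathcal Am+m\mathcal A^*n-\kappa)z,z\rangle+[qz^2+2pzz']_0^1+W, \tag{9}
$$

where $W=2\kappa z(0)\langle1,z\rangle-\kappa z(0)^2$.

**The kernel.** Let $R$ be any kernel, let $z\in L_2(0,1)$, and put $k(x)=\int_0^1R(x,\xi)z(\xi)\,d\xi$. Split the integral at $\xi=x$ and differentiate. Since $R_1=R_2$ on the diagonal,

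$$
k'=\int_0^1R_x(\cdot,\xi)z(\xi)\,d\xi,\qquad k''=J_Rz+\int_0^1R_{xx}(\cdot,\xi)z(\xi)\,d\xi .
$$

In particular $k\in H^2$. Taking $R=K$, we see that $\mathcal Pz\in H^2$ implies $z=(\mathcal Pz-k)/M\in H^2$. This is the first assertion of the lemma.

Now let $\mathcal L$ be $\mathcal A$ or $\mathcal A^*$. Both have leading coefficient $a$, so $\mathcal Lk=aJ_Rz+\int_0^1(\mathcal L_xR)(\cdot,\xi)z(\xi)\,d\xi$. By the symmetry of $R$,

$$
2\langle\mathcal Lk,z\rangle=\langle2aJ_Rz,z\rangle+\int_0^1\!\!\int_0^1\big((\mathcal L_x+\mathcal L_\xi)R\big)(x,\xi)\,z(x)z(\xi)\,d\xi\,dx. \tag{10}
$$

**Part (a).** Add (9) with $(m,n)=(M,1)$ to (10) with $(\mathcal L,R)=(\mathcal A,K)$. The left sides sum to $2\langle\mathcal{AP}z,z\rangle$, and the interior terms sum to $\langle\mathcal Tz,z\rangle$. Here $p=aM$ and $q=aM'+(b-a')M$, so the term at $x=1$ is $T_5z(1)^2+T_6z(1)z'(1)$.

At $x=0$, the hypothesis $(\mathcal Pz)'(0)=0$ reads $Mz'=-M'z-k'$. The remaining terms are therefore

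$$
\big((2aM'-q)z^2+2azk'\big)(0)+W=T_3z(0)^2+z(0)\langle T_4,z\rangle\le0 .
$$

**Part (b).** Add (9) with $(m,n)=(1,N)$ to (10) with $(\mathcal L,R)=(\mathcal A^*,P)$. By (8), $\langle\mathcal Az,k\rangle=\langle\mathcal A^*k,z\rangle+[az'k+z\,\mathcal Bk]_0^1$. Hence

$$
2\langle\mathcal Az,\mathcal Sz\rangle\le\langle\mathcal Qz,z\rangle+\big[(\mathcal BN)z^2+2aNzz'+2z\,\mathcal Bk+2az'k\big]_0^1+W .
$$

At $x=1$, the four terms in the bracket are, in order, the four boundary terms of (b). Since $z'(0)=0$, the remaining terms are

$$
-\big((\mathcal BN)z^2+2z\,\mathcal Bk\big)(0)+W=Q_3z(0)^2+z(0)\langle Q_4,z\rangle\le0.\qquad\blacksquare
$$
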